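# A short convergence proof for a relaxed CQ algorithm for the multiple-set split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the variant relaxed CQ algorithm of Dang and Xue converges to a solution of a consistent multiple-set split feasibility problem in Euclidean space. The search direction is a sum of two residuals of the same form, so one lemma handles both families of constraints. No bound on the subgradients is used. We assume that the weights are positive and that the steps $t_k\in(0,2)$ satisfy $\sum_k t_k(2-t_k)=\infty$. The original statement allows zero weights and arbitrary steps in $(0,2)$. We show that whenever either of our two conditions fails, that statement is false for some consistent problem.

**MSC:** 47H05; 47J25; 90C25

**Keywords:** multiple-set split feasibility problem; relaxed CQ algorithm; co-coercive operator; Fejér monotonicity

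## 1 Introduction

Let $A$ be a real $M\times N$ matrix, and let $C_1,\dots,C_m\subseteq\mathbb R^N$ and $Q_1,\dots,Q_r\subseteq\mathbb R^M$ be nonempty closed convex sets. The multiple-set split feasibility problem (MSSFP) asks for a point $x$ with

$$x\in\bigcap_{i=1}^m C_i,\qquad Ax\in\bigcap_{j=1}^r Q_j. \tag{1.1}$$

Censor *et al.* [1] introduced it with radiation therapy planning in view. For $m=r=1$, the standard method is Byrne's CQ algorithm [2]. Yang [3] relaxed that algorithm by projecting onto half-spaces that contain the sets, a device used earlier by Fukushima [4].

Dang and Xue [5] proposed a relaxed algorithm for (1.1) with a direction of the form $x-y-\gamma(F(x)-F(y))$. Such directions appear in the methods of Solodov and Tseng [6], He [7] and Tseng [8]. The closest general analysis that we know is Giselsson's [9]. It concerns a fixed monotone inclusion, whereas the half-spaces in [5] change at every step. We know of no proof of the convergence theorem [5, Theorem 3.1] other than the original one.

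Here we give a simpler proof. It keeps the Fejér monotonicity strategy of [5–9] and saves work in two places.

- We write the direction as a sum of two residuals, one for the sets $C_i$ and one for the sets $Q_j$. The descent estimate then follows from one identity with three nonnegative terms, and feasibility for both families follows from the same argument. The double sum over pairs of projections in [5], and the need to show that these projections approach one another, both disappear.
- We pass from the half-spaces to the sets by testing the subgradient inequality at a reflected point. This one-line step replaces the theorem that subdifferentials are bounded on bounded sets.

The statement in [5] needs a correction. It permits arbitrary steps $t_k\in(0,2)$ and weights $\beta_j\ge0$, and in that generality it is false. The passage from (3.16) to (3.18)–(3.21) in [5] tacitly uses $\inf_k t_k(2-t_k)>0$ and $\beta_j>0$. We assume $\beta_j>0$ and the weaker condition $\sum_k t_k(2-t_k)=\infty$, familiar from the Krasnosel'skii–Mann iteration [10, Chapter 5]. We also prove both conditions necessary. Thus our proof covers every choice of steps and weights for which the original assertion is true.

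Section 2 lists the two standard facts that we use. Section 3 contains the algorithm and the proof, Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Preliminaries

We write $I$ for the identity and $\|B\|$ for the spectral norm of a matrix $B$. Thus $\|A\|^2$ is the spectral radius $\rho(A^TA)$.

The first fact is that the projection $P_S$ onto a nonempty closed convex set $S$ satisfies $\langle u-P_Su,\,w-P_Su\rangle\le0$ for all $w\in S$ [10, Chapter 3]. Take $w=P_Sv$ and add the same inequality with $u$ and $v$ exchanged. This gives

$$\langle\delta,u-v\rangle\ge\|\delta\|^2,\qquad\text{where }\delta=(I-P_S)u-(I-P_S)v. \tag{2.1}$$

The second fact is that every convex function $f:\mathbb R^n\to\mathbb R$ is continuous [11, Corollary 10.1.1]. As usual, $\xi\in\partial f(u)$ means that

$$\langle\xi,v-u\rangle\le f(v)-f(u)\qquad\text{for all }v\in\mathbb R^n. \tag{2.2}$$

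## 3 Algorithm and its convergence

### 3.1 The variant relaxed CQ algorithm

Following [5], let

$$C_i=\{x\mid c_i(x)\le0\},\qquad Q_j=\{y\mid q_j(y)\le0\},$$

with convex functions $c_i:\mathbb R^N\to\mathbb R$ and $q_j:\mathbb R^M\to\mathbb R$. At an iterate $x^k$, choose any $\xi_i^k\in\partial c_i(x^k)$ and $\eta_j^k\in\partial q_j(Ax^k)$, and put

$$
\begin{aligned}
C_i^k&=\{x\mid c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\le0\},\\
Q_j^k&=\{y\mid q_j(Ax^k)+\langle\eta_j^k,y-Ax^k\rangle\le0\}.
\end{aligned}
$$

By (2.2), $C_i\subseteq C_i^k$ and $Q_j\subseteq Q_j^k$.

**Algorithm 3.1** (Dang and Xue [5]) Fix weights $\alpha_i>0$ and $\beta_j\ge0$ with $\sum_i\alpha_i=\sum_j\beta_j=1$, a number $\gamma>0$ with $\gamma\|A\|^2<1$, and steps $t_k\in(0,2)$. Write

$$F_k=\sum_{j=1}^r\beta_jA^T(I-P_{Q_j^k})A.$$

Starting from any $x^0\in\mathbb R^N$, iterate

$$
\begin{aligned}
y^k&=\sum_{i=1}^m\alpha_iP_{C_i^k}\bigl(x^k-\gamma F_k(x^k)\bigr),\\
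d^k&=x^k-y^k-\gamma\bigl(F_k(x^k)-F_k(y^k)\bigr),\\
x^{k+1}&=x^k-t_kd^k.
\end{aligned}
$$

### 3.2 Convergence of the algorithm

Each of the next two lemmas will be applied to both families of sets. The first is a weighted form of a standard co-coercivity estimate; compare [12, Lemma 8.1] and [5, Lemma 3.2].

**Lemma 3.1** *Let $B$ be a matrix, let $H_j$ be finitely many nonempty closed convex sets in its target space, and let $\omega_j>0$. Put $R=\sum_j\omega_jB^T(I-P_{H_j})B$ and $L=\|B\|^2\sum_j\omega_j$. Then, for all $u$ and $v$,*

$$\|Ru-Rv\|^2\le L\langle Ru-Rv,u-v\rangle. \tag{3.1}$$

*In particular, $R$ is $L$-Lipschitz. If $Bz\in\bigcap_jH_j$, then $Rz=0$ and*

$$\sum_j\omega_j\|Bu-P_{H_j}Bu\|^2\le\langle Ru,u-z\rangle. \tag{3.2}$$

*Proof* Let $\delta_j=(I-P_{H_j})Bu-(I-P_{H_j})Bv$, so that $Ru-Rv=B^T\sum_j\omega_j\delta_j$. By (2.1),

$$\langle Ru-Rv,u-v\rangle=\sum_j\omega_j\langle\delta_j,Bu-Bv\rangle\ge\sum_j\omega_j\|\delta_j\|^2.$$

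The Cauchy–Schwarz inequality gives $\|Ru-Rv\|^2\le L\sum_j\omega_j\|\delta_j\|^2$, and (3.1) follows. If $Bz\in\bigcap_jH_j$, then every $(I-P_{H_j})Bz$ vanishes. Hence $Rz=0$, and the display with $v=z$ is (3.2). □

The conclusion of the second lemma is also known: it is a form of the fixed-point closedness of subgradient projectors [13, Remark 5.2]. We derive it directly from continuity.

**Lemma 3.2** *Let $f:\mathbb R^n\to\mathbb R$ be convex and let $\xi^k\in\partial f(u^k)$. Suppose that $f(u^k)+\langle\xi^k,p^k-u^k\rangle\le0$ for all $k$, and that $u^k$ and $p^k$ both tend to $u$. Then $f(u)\le0$.*

*Proof* Apply (2.2) with $v=2u^k-p^k$:

$$f(u^k)\le\langle\xi^k,u^k-p^k\rangle\le f(2u^k-p^k)-f(u^k).$$

The left side tends to $f(u)$ and the right side tends to $0$. □

**Theorem 3.1** *Suppose that (1.1) has a solution, that every $\beta_j$ is positive, and that $\sum_k t_k(2-t_k)=\infty$. Then every sequence $\{x^k\}$ produced by Algorithm 3.1 converges to a solution of (1.1).*

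*Proof* Let $z$ be any solution, and set

$$U_k=\sum_i\alpha_i(I-P_{C_i^k}),\qquad V_k=\gamma F_k,\qquad s^k=x^k-V_kx^k.$$

Lemma 3.1 applies to $U_k$ with $L=1$ and to $V_k$ with $L=\gamma\|A\|^2<1$. So both operators vanish at $z$ and satisfy

$$\langle Ru-Rv,u-v\rangle\ge\|Ru-Rv\|^2. \tag{3.3}$$

Omitting the index $k$ for a moment, we have $y=s-Us$, and hence

$$d=(x-y)-(Vx-Vy)=Us+Vy. \tag{3.4}$$

The first expression gives $x-z-d=(Vx-Vy)+(y-z)$. With the second, we obtain

$$\langle d,x-z-d\rangle=\langle d,Vx-Vy\rangle+\langle Us,\,s-z-Us\rangle+\langle Vy,y-z\rangle.$$

Apply (3.3) to $V$ at $(x,y)$, to $U$ at $(s,z)$, and to $V$ at $(y,z)$. The three terms on the right are then at least $0$, $0$ and $\|Vy\|^2$, respectively. Thus $\langle d,x-z\rangle\ge\|d\|^2+\|Vy\|^2$, and expanding $\|x^k-z-t_kd^k\|^2$ yields

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-t_k(2-t_k)\bigl(\|d^k\|^2+\|V_ky^k\|^2\bigr). \tag{3.5}$$

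Therefore $\{x^k\}$ is bounded and $\sum_kt_k(2-t_k)(\|d^k\|^2+\|V_ky^k\|^2)<\infty$. Since $\sum_kt_k(2-t_k)=\infty$, there is a subsequence along which

$$d^k\to0,\qquad V_ky^k\to0,\qquad x^k\to x^*$$

for some $x^*$. We now take limits along this subsequence.

By (3.4) and the Lipschitz bound for $V_k$, we have $(1-\gamma\|A\|^2)\|x^k-y^k\|\le\|d^k\|$, so $y^k\to x^*$. Also $U_ks^k=d^k-V_ky^k\to0$, so $s^k=y^k+U_ks^k\to x^*$. Hence the right side of (3.2) tends to zero, both for $U_k$ at $s^k$ and for $V_k$ at $y^k$. As the weights are positive,

$$P_{C_i^k}s^k\to x^*\quad\text{and}\quad P_{Q_j^k}Ay^k\to Ax^*\qquad\text{for all }i,j.$$

These points lie in $C_i^k$ and $Q_j^k$, respectively. Taking them as $p^k$ in Lemma 3.2, with $u^k=x^k$ and $u^k=Ax^k$, gives $c_i(x^*)\le0$ and $q_j(Ax^*)\le0$. So $x^*$ solves (1.1).

Finally, (3.5) with $z=x^*$ shows that the full sequence $\|x^k-x^*\|$ is nonincreasing. It has a subsequence tending to zero, so $x^k\to x^*$. □

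**Remark 3.1** A set $Q_j$ with $\beta_j=0$ plays no part in the iteration. If zero weights are allowed and the other hypotheses are kept, Theorem 3.1 therefore gives convergence to a solution of the problem with those sets deleted.

## 4 Examples

The following examples show that the conditions on the steps and weights cannot be weakened. In both, $N=M=1$, $A=1$, and $\gamma\in(0,1)$ is arbitrary.

**Example 4.1** Let $t_k\in(0,2)$ be any sequence with $\sum_kt_k(2-t_k)<\infty$, such as $t_k=2^{-k}$. Take $c_i(x)=\max\{|x|,x^2\}$ for all $i$ and $q_j\equiv-1$ for all $j$. The only solution is $0$, and $F_k=0$. Choosing the subgradient $\pm1$ at $x=\pm1$, we get

$$x^{k+1}=\begin{cases}(1-t_k/2)\,x^k,&|x^k|>1,\\ (1-t_k)\,x^k,&|x^k|\le1.\end{cases}$$

Since the series converges, there is a $K$ with $t_k\ne1$ for all $k\ge K$. Start at $x^0=2\prod_{k<K}(1-t_k/2)^{-1}$. Then $x^K=2$, and no later iterate is zero.

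Suppose that $x^k\to0$. Then there is an $l>K$ with $|x^k|\le1$ for all $k\ge l$, so

$$|x^n|^2=|x^l|^2\prod_{k=l}^{n-1}\bigl(1-t_k(2-t_k)\bigr),\qquad n>l.$$

Every factor is positive and $\sum_kt_k(2-t_k)<\infty$, so the product has a positive limit. This is a contradiction, and $\{x^k\}$ does not converge to a solution. Infinite products are a standard tool for such necessity statements; see [14, Section 3.3] for a recent use with Douglas–Rachford splitting.

**Example 4.2** Suppose that $\beta_h=0$ for some $h$. Take $q_h(y)=y$, and let all the $c_i$ and all the other $q_j$ be identically $-1$. The solution set is $(-\infty,0]$. Here $F_k=0$ and $y^k=x^k$, so $d^k=0$. Whatever the steps, the iteration started at $x^0=1$ stays at that infeasible point.

## 5 Conclusion

Once the direction is written as $d^k=U_ks^k+V_ky^k$, convergence of the Dang–Xue algorithm follows from the projection inequality, the continuity of convex functions and one compactness argument. Among the parameters allowed in Algorithm 3.1, convergence to a solution is guaranteed for all consistent problems and starting points exactly when all weights are positive and $\sum_kt_k(2-t_k)=\infty$. As in [5], the result concerns consistent problems in finite dimensions.
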